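# Effective resistance between small regions determines the diffusion geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective resistance (ER) between single points becomes uninformative on large point clouds. ER between regions has been proposed as a remedy, and as a substitute for the eigenvectors of the graph Laplacian. We ask whether approximate values of region-based ER really contain the spectral information, and how large the regions must be.

Let $N$ be the effective dimension of a weighted graph at frequency $\lambda$. Suppose that a second graph has the same ER, up to relative error $\varepsilon$, between all pairs of regions with at most $\lceil 2N+\log_2(1/\varepsilon)\rceil$ vertices in total. We prove that the two normalized resolvents at $\lambda$ differ by at most $14\sqrt\varepsilon$ in operator norm. This controls eigenvalues, eigenspaces and heat semigroups. The bound holds for all connected graphs, and the exponent $1/2$ is optimal. The Dirichlet energies themselves can still differ by a factor of order $\log n$ on $n$ vertices.

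For $n$ random points joined at range $h$, we show that the critical region size is $nh^2$. Regions of this order determine the limiting spectrum, and regions of smaller order do not.

## 1 Introduction

The shape of a point cloud is usually studied through a graph that joins nearby points. There are two common ways to summarize such a graph.

- **Diffusion geometry** uses the low eigenvalues and eigenvectors of the Laplacian, or the heat semigroup built from them. It underlies spectral clustering, Laplacian eigenmaps and diffusion maps.
- **Effective resistance** regards the edges as resistors and records how much current flows between a source and a sink.

Exact values of the ER between all pairs of vertices determine the graph, but this reconstruction is very unstable. Von Luxburg, Radl and Hein [10] showed that on large neighborhood graphs the ER between $x$ and $y$ equals $1/\deg x+1/\deg y$ up to a vanishing relative error. The global structure is then hidden in the error term.

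Bhattacharjee, Cloninger, Freund and Oslandsbotn [3] present ER as an alternative to eigenvectors, and avoid this collapse by replacing the two points with two small regions. For a fixed kernel and fixed regions they obtain a non-trivial limit. Their evidence that the limit captures the geometry is experimental. This leaves the following question.

**Problem 1.** *Suppose that region-based ER is known up to a small relative error. Is the diffusion geometry determined up to a small error that does not depend on the size of the graph? If so, how large must the regions be?*

We solve this problem. The main idea is to choose the regions at random, from a distribution that is itself defined by resistances. The average current between the random regions then measures the heat that crosses a given cut, and this identity survives perturbations of the resistances.

We obtain the following results.

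- Region-based ER determines the resolvent with the optimal error $O(\sqrt\varepsilon)$, on every weighted graph. Regions of size comparable to the effective dimension suffice (Theorem 3.1).
- On point clouds, the failure found in [10] persists for regions of $o(nh^2)$ points and disappears at order $nh^2$ (Theorem 4.1).
- The same stability holds for the ER on a metric space defined in [3] (Theorem 5.1).
- Region-based ER determines the Dirichlet energy only up to a factor $\Theta(\log n)$ (Theorem 6.2). Our main theorem therefore cannot be obtained by comparing quadratic forms.

Throughout, a region is an arbitrary set of vertices, not necessarily a ball. The results concern the information contained in the resistances, and we make no claim about the cost of extracting it.

Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 treat point clouds and metric spaces. Section 6 shows what cannot be improved. The proofs are in the appendices.

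### 1.1 Related work

ER between sets is the inverse of the classical condenser capacity; see Song, Hill and Liu [16] for networks. By results going back to Maz'ya [11], capacities determine the first eigenvalue up to a constant factor. Graph versions are due to Schild [15] and to Miller, Walkington and Wang [12]. Hua, Münch and Wang [9] estimate the $k$-th eigenvalue with a loss depending on $k$, and [18] treats the $p$-Laplacian. These inequalities lose a factor even when the capacities are exact, and they do not compare eigenvectors.

Fitzsimmons [8] studies the uniqueness problem for Markov processes whose capacities are exactly equal. Croydon [6] deduces convergence of random walks from convergence of the point resistance metrics and the measures. His theory applies when the limit is a resistance metric space, which excludes the regime of [10].

Agreement of all set resistances is stronger than agreement of all cuts [2], and is implied by spectral approximation [17]. Theorem 6.2 shows that it is strictly weaker than the latter.

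Our proof uses the roots of a random spanning forest, studied by Avena and Gaudillière [1]. Pilavcı et al. [13] use these roots to build unbiased estimators of the resolvent. The new step is to sample the roots in one graph and interpolate in the other. The principle that many small electrodes act like a mass term is familiar from the crushed ice problem [14]. Our last step, from sets to operator norms, is in the spirit of Bilu and Linial [4]. The fraction $h^2$ in Theorem 4.1 also appears in Calder, Slepčev and Thorpe [5], as the critical labeling rate for Laplacian learning.

## 2 Resistor graphs

Let $G=(X,W)$ be an undirected weighted graph on $n\ge2$ vertices. All graphs are assumed connected. We write $L_G$ for the Laplacian and
$$E_G(f)=f^\top L_Gf=\sum_{\{x,y\}}W_{xy}(f(x)-f(y))^2$$
for the energy.

### 2.1 Effective resistance between sets

**Definition 2.1 (Region-based ER).** For disjoint non-empty $A,B\subset X$, let
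$$\operatorname{Cap}_G(A,B)=\min\{E_G(v): v=1\text{ on }A,\ v=0\text{ on }B\},\qquad R_G(A,B)=\frac1{\operatorname{Cap}_G(A,B)}.$$
We put $\operatorname{Cap}_G(A,B)=0$ if $A$ or $B$ is empty.

The minimizer $v$ is the *voltage* between $A$ and $B$, and it takes values in $[0,1]$. The current $L_Gv$ is non-negative on $A$, non-positive on $B$ and zero elsewhere. Its sum over $A$ is $\operatorname{Cap}_G(A,B)$.

**Definition 2.2 (Closeness).** A graph $H$ on the same vertex set is *$(\varepsilon,s)$-close* to $G$ if
$$|\operatorname{Cap}_H(A,B)-\operatorname{Cap}_G(A,B)|\le\varepsilon\operatorname{Cap}_G(A,B)$$
for all disjoint $A,B$ with $|A|+|B|\le s$.

The case $s=2$ compares the standard ER between points.

**Remark 2.3.** We do not use $R_G$ as a metric on regions. The triangle inequality stated in [3, Theorem 5.1] fails for general sets. On the unit path $0,1,\dots,5$, the set $\{1,4\}$ has resistance $1$ to each endpoint, while the endpoints have resistance $5$ to each other.

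### 2.2 Diffusion and effective dimension

Fix positive vertex masses $\mu$. Usual choices are the uniform masses and the degrees of $G$. Inner products and norms refer to $\ell^2(\mu)$, and the same $\mu$ is used for both graphs.

The operator $\Delta_G=\operatorname{diag}(\mu)^{-1}L_G$ is self-adjoint, with eigenvalues $0=\lambda_0(G)<\lambda_1(G)\le\dots\le\lambda_{n-1}(G)$. For $\lambda>0$, the normalized resolvent
$$P_G=P_G^\lambda=\lambda(\lambda+\Delta_G)^{-1}$$
is a stochastic matrix. It gives the law of the random walk at an independent exponential time of mean $1/\lambda$. The mass that this matrix moves out of a set $A$ is
$$\Phi_G(A)=\langle 1_A,(I-P_G)1_A\rangle\in[0,\mu(A)].$$

**Definition 2.4 (Effective dimension).** We set
$$N_G(\lambda)=\operatorname{tr}P_G^\lambda=\sum_{k\ge0}\frac{\lambda}{\lambda+\lambda_k(G)}.$$

This is a smoothed count of the eigenvalues below $\lambda$, and it increases with $\lambda$.

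## 3 Stability of the diffusion geometry

**Theorem 3.1.** *Let $\lambda>0$ and $0<\varepsilon\le1/2$, and let $s\ge 2N_G(\lambda)+\log_2(1/\varepsilon)$ be an integer. If $H$ is $(\varepsilon,s)$-close to $G$, then:*

1. *$|\Phi_H(A)-\Phi_G(A)|\le4\varepsilon\,(\Phi_G(A)+\Phi_H(A))$ for every $A\subset X$;*
2. *$\|P_G^\lambda-P_H^\lambda\|\le14\sqrt\varepsilon$.*

The proof is in Appendix A.

**Intuition.** Keep the values of a function $f$ on a random set $S$, and extend them harmonically. Adding a vertex $x$ to $S$ injects a current at $x$ proportional to $1/R_G(x,S)$. We choose the law of $S$ so that the odds of adding $x$ are $\lambda\mu(x)R_G(x,S)$. The two resistances cancel, and the mean extension solves the resolvent equation. If the extension is computed in $H$ instead, they cancel up to a factor $1\pm\varepsilon$. This error is paid once at each vertex and does not accumulate over $S$. The expected size of $S$ is $N_G(\lambda)$, so only small regions are needed.

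**Corollary 3.2.** *Under the assumptions of Theorem 3.1, put $\omega(a)=14\sqrt\varepsilon\,\max(1,a/\lambda)$.*

1. *(Resolvents) $\|P_G^a-P_H^a\|\le\omega(a)$ for all $a>0$.*
2. *(Eigenvalues) For every $k\ge1$,*
$$\frac{|\lambda_k(H)-\lambda_k(G)|}{\lambda_k(H)+\lambda_k(G)}\le2\,\omega(\lambda_k(G)).$$
3. *(Eigenspaces) Let $0<a<b$. If $\Pi$ is the spectral projection of $\Delta_G$ for $[0,a]$ and $\Pi'$ is that of $\Delta_H$ for $[b,\infty)$, then*
$$\|\Pi'\Pi\|\le2\,\omega(a)\,\frac{b+a}{b-a}.$$
4. *(Heat semigroups) $\|e^{-t\Delta_G}-e^{-t\Delta_H}\|\le C\,\omega(1/t)$ for all $t>0$, with an absolute constant $C$.*

If regions of all sizes are compared, Theorem 3.1 applies to every $\lambda$ and every $\mu$ at once. In that form it has a converse.

**Proposition 3.3.** *If $\|P_G^1-P_H^1\|\le\eta$ for every choice of $\mu$, then*
$$|\operatorname{Cap}_H(A,B)-\operatorname{Cap}_G(A,B)|\le2\eta\,(\operatorname{Cap}_G(A,B)+\operatorname{Cap}_H(A,B))$$
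*for all disjoint $A,B$.*

Both statements are proved in Appendix B. Thus two graphs have nearly the same region-based ER if and only if they have nearly the same resolvents for all vertex masses.

## 4 The critical region size on point clouds

Let $d\ge2$, and let $X_n$ consist of $n$ independent samples from a density on $[0,1]^d$ that is bounded above and below by positive constants. Let $h=h_n\to0$ with $nh^d/\log n\to\infty$. Define $G_n$ by
$$W_{xy}=\frac{1(|x-y|\le h)}{n^2h^{d+2}},\qquad \mu(x)=\frac1n.$$
This is the metric resistor graph of [3] for the radial kernel. We have multiplied its weights by $h^{-d-2}$ so that the low eigenvalues are of order one.

**Theorem 4.1.** *Almost surely, the following hold for every sequence of integers $s_n\ge2$.*

1. *Suppose that $\liminf s_n/(nh^2)>0$. If $H_n$ is any graph that is $(\varepsilon_n,s_n)$-close to $G_n$, with $\varepsilon_n\to0$, then for all $k\ge1$ and $t>0$,*
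$$\frac{\lambda_k(H_n)}{\lambda_k(G_n)}\to1,\qquad \|e^{-t\Delta_{H_n}}-e^{-t\Delta_{G_n}}\|\to0.$$
2. *Suppose that $s_n/(nh^2)\to0$. Then there are graphs $H_n$ that are $(\varepsilon_n,s_n)$-close to $G_n$, with $\varepsilon_n\to0$, such that $\lambda_k(H_n)/\lambda_k(G_n)\to\infty$ for every $k\ge1$.*

The proof is in Appendix C. The regions may therefore contain a vanishing fraction of the sample, but that fraction must be at least of order $h^2$.

The proof shows that $N_{G_n}(\lambda)=O(nh^2)$ for fixed $\lambda$. Hence part 2 also shows that the size in Theorem 3.1 cannot be reduced to $o(N_G(\lambda))$.

## 5 Stability over metric spaces

Let $\mu$ be a non-atomic Borel probability measure on a compact metric space $M$. For a symmetric measurable kernel $k:M\times M\to[0,1]$, put
$$\Delta_kf(x)=\int k(x,y)(f(x)-f(y))\,d\mu(y),\qquad D_k(x)=\int k(x,y)\,d\mu(y).$$
Define $\operatorname{Cap}_k$ as in Definition 2.1, using the energy $\langle f,\Delta_kf\rangle$. Its inverse is the ER on a metric space introduced in [3]. We say that $k$ has a *spectral gap* if $\langle f,\Delta_kf\rangle\ge\gamma\operatorname{Var}_\mu f$ for some $\gamma>0$ and all $f$.

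**Theorem 5.1.** *Let $k$ and $k'$ have spectral gaps, let $\lambda>0$ and $0<\varepsilon<1/2$, and put*
$$\theta=\int\frac{\lambda}{\lambda+D_k}\,d\mu.$$
*Suppose that $|\operatorname{Cap}_{k'}(A,B)-\operatorname{Cap}_k(A,B)|\le\varepsilon\operatorname{Cap}_k(A,B)$ for all disjoint measurable $A,B$ with $\mu(A\cup B)\le3\theta$. Then*
$$\|\lambda(\lambda+\Delta_k)^{-1}-\lambda(\lambda+\Delta_{k'})^{-1}\|\le14\sqrt\varepsilon.$$

The proof is in Appendix D. The bound does not depend on the sizes of the two gaps.

## 6 What cannot be improved

### 6.1 The square root

**Example 6.1.** Let $X=\{a,b,z\}$ with masses $1,1,\varepsilon$. In both graphs the edge $ab$ has weight $1/2$. In $G$, join $z$ to each of $a$ and $b$ with weight $\varepsilon/2$. In $H$, join $z$ only to $a$, with weight $\varepsilon$. The six capacities are as follows.

| | $a,\ b$ | $z,\ a$ | $z,\ b$ | $z,\ \{a,b\}$ | $a,\ \{b,z\}$ | $b,\ \{a,z\}$ |
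|---|---|---|---|---|---|---|
| $G$ | $\frac12+\frac\varepsilon4$ | $\frac{\varepsilon(2+\varepsilon)}{2+2\varepsilon}$ | $\frac{\varepsilon(2+\varepsilon)}{2+2\varepsilon}$ | $\varepsilon$ | $\frac{1+\varepsilon}2$ | $\frac{1+\varepsilon}2$ |
| $H$ | $\frac12$ | $\varepsilon$ | $\frac{\varepsilon}{1+2\varepsilon}$ | $\varepsilon$ | $\frac12+\varepsilon$ | $\frac12$ |

They agree up to relative error $2\varepsilon$. With $\beta=1+\varepsilon/2$, the non-zero eigenvalues of $G$ are $\beta,\beta$, and those of $H$ are $\beta\pm\sqrt{\beta\varepsilon/2}$. So the order $\sqrt\varepsilon$ is attained, both for eigenvalues and for resolvents.

### 6.2 The energy

**Theorem 6.2.** *There are absolute constants $c,C>0$ with the following properties.*

1. *If $\operatorname{Cap}_H(A,B)\le\kappa\operatorname{Cap}_G(A,B)$ for all disjoint $A,B$, then $E_H\le C\kappa(\log n)E_G$.*
2. *For every $0<\varepsilon\le1/2$ and $n=3\cdot2^m$, there are weighted trees $G,H$ on $n$ vertices and a non-constant $f$ such that $H$ is $(\varepsilon,n)$-close to $G$ and*
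$$E_H(f)\ge(1+c\,\varepsilon^4\log n)\,E_G(f).$$

The proof is in Appendix E. Letting $\varepsilon\to0$ slowly gives pairs of trees whose resistances, spectra and heat semigroups agree asymptotically, while the ratio of their energies is unbounded.

## A Proof of Theorem 3.1

### A.1 A random set of electrodes

Put $q=\lambda\mu$ and $Q=\operatorname{diag}(q)$, so that $P_\Gamma=(L_\Gamma+Q)^{-1}Q$ for $\Gamma\in\{G,H\}$. Let $L_G[U]$ be the principal submatrix on $U$, with determinant $1$ when $U$ is empty. Define
$$\pi(S)=\frac{\det L_G[X\setminus S]\,\prod_{x\in S}q(x)}{\det(L_G+Q)},\qquad S\subset X.$$
Expanding $\det(L_G+Q)$ in the entries of $Q$ shows that $\pi$ is a probability measure. It vanishes only on the empty set. It is the law of the roots of the random forest in [1], although we will not need the forest.

**Lemma A.1.** *If $T\ne\emptyset$ and $x\notin T$, then*
$$\pi(T\cup\{x\})\operatorname{Cap}_G(x,T)=q(x)\,\pi(T).\tag{A.1}$$
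*Moreover, $\pi(|S|=s\mid |S|\le s)\le\varepsilon$.*

*Proof.* Let $v$ be the voltage between $x$ and $T$. On $X\setminus T$ it satisfies $L_G[X\setminus T]\,v=\operatorname{Cap}_G(x,T)1_{\{x\}}$, and $v(x)=1$. By Cramer's rule,
$$\frac{\det L_G[X\setminus(T\cup\{x\})]}{\det L_G[X\setminus T]}=\frac1{\operatorname{Cap}_G(x,T)},$$
which gives (A.1).

The determinant expansion also gives
$$\sum_S2^{|S|}\pi(S)=\frac{\det(L_G+2Q)}{\det(L_G+Q)}=\det(I+P_G)\le e^{N_G(\lambda)}.$$
Hence $\pi(|S|\ge s)\le2^{-s}e^{N_G(\lambda)}\le\varepsilon$. Conditioning on $|S|\le s$ can only increase the probability that $|S|<s$. ∎

From now on, $S$ has law $\pi$ conditioned on $|S|\le s$, and $\mathbb E$ denotes the expectation over $S$. The conditioned law still satisfies (A.1) when $|T|<s$.

### A.2 Interpolating in the other graph

Fix $\Gamma\in\{G,H\}$. For non-empty $T$, let $\mathcal H_Tf$ be the function that equals $f$ on $T$ and satisfies $L_\Gamma\mathcal H_Tf=0$ outside $T$. Put $\varepsilon_G=\varepsilon$ and $\varepsilon_H=2\varepsilon$.

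**Lemma A.2.** *Let $f:X\to[0,1]$ and $u=\mathbb E\,\mathcal H_Sf$. Then $u=P_\Gamma(f+e)$ for a function $e$ with $\|e\|_\infty\le\varepsilon_\Gamma$.*

*Proof.* Fix $x$. The current $(L_\Gamma\mathcal H_Sf)(x)$ vanishes if $x\notin S$. It also vanishes if $S=\{x\}$, since the extension is then constant.

In the remaining case, $S=T\cup\{x\}$ with $T\neq\emptyset$ and $x\notin T$. The difference $\mathcal H_Sf-\mathcal H_Tf$ vanishes on $T$ and is harmonic outside $S$. It is therefore $f(x)-\mathcal H_Tf(x)$ times the voltage between $x$ and $T$ in $\Gamma$. As $\mathcal H_Tf$ is harmonic at $x$,
$$(L_\Gamma\mathcal H_Sf)(x)=\operatorname{Cap}_\Gamma(x,T)\,\big(f(x)-\mathcal H_Tf(x)\big).$$

Let $\rho(x,T)=\operatorname{Cap}_\Gamma(x,T)/\operatorname{Cap}_G(x,T)$ for $x\notin T$, and $\rho(x,T)=1$ for $x\in T$. Average the last identity over $S$ and apply (A.1). This gives
$$(L_\Gamma u)(x)=q(x)\,\mathbb E\Big[1_{\{|S|<s\}}\,\rho(x,S)\,\big(f(x)-\mathcal H_Sf(x)\big)\Big],$$
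where the sets containing $x$ contribute zero on the right. Thus $L_\Gamma u=Q(f-u+e)$ with
$$e(x)=\mathbb E\Big[\big(1_{\{|S|<s\}}\,\rho(x,S)-1\big)\big(f(x)-\mathcal H_Sf(x)\big)\Big].$$
Equivalently, $u=P_\Gamma(f+e)$.

The maximum principle gives $|f-\mathcal H_Sf|\le1$. By Lemma A.1, the event $|S|=s$ contributes at most $\varepsilon$ to $|e(x)|$. On the event $|S|<s$ we have $\rho=1$ if $\Gamma=G$, and $|\rho-1|\le\varepsilon$ if $\Gamma=H$. ∎

The next lemma turns this additive error into a relative one.

**Lemma A.3.** *For $A\subset X$, let $Z_\Gamma=\lambda^{-1}\,\mathbb E\operatorname{Cap}_\Gamma(S\cap A,S\setminus A)$. Then*
$$|Z_\Gamma-\Phi_\Gamma(A)|\le2\varepsilon_\Gamma\,\Phi_\Gamma(A).$$

*Proof.* Take $f=1_A$. Then $\mathcal H_Sf$ is the voltage between $S\cap A$ and $S\setminus A$, or a constant if one of these sets is empty. In both cases
$$f^\top L_\Gamma\mathcal H_Sf=\operatorname{Cap}_\Gamma(S\cap A,S\setminus A).$$
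Take expectations. By Lemma A.2 and the identity $\Delta_\Gamma P_\Gamma=\lambda(I-P_\Gamma)$,
$$Z_\Gamma=\langle f,(I-P_\Gamma)(f+e)\rangle=\Phi_\Gamma(A)+\langle(I-P_\Gamma)1_A,e\rangle.$$
The function $(I-P_\Gamma)1_A$ is non-negative on $A$, non-positive outside $A$, and has $\mu$-integral zero. Its $\ell^1(\mu)$ norm is therefore $2\Phi_\Gamma(A)$. ∎

### A.3 From sets to operator norms

**Lemma A.4.** *Let $D$ be the difference of two stochastic matrices that are self-adjoint on $\ell^2(\mu)$. If $\delta>0$ and $|\langle1_A,D1_A\rangle|\le\delta\mu(A)$ for all $A$, then $\|D\|\le2\sqrt{6\delta}$.*

*Proof.* Since $\|D\|\le2$, we may assume $\delta\le2/3$. If $A\subset B$, applying the assumption to $A$, $B$ and $B\setminus A$ gives
$$|\langle1_A,D1_B\rangle|\le\delta\mu(B).$$
If $A$ and $B$ are disjoint, applying it to $A$, $B$ and $A\cup B$ gives
$$|\langle1_A,D1_B\rangle|\le\delta(\mu(A)+\mu(B)).$$

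Write $f=\int_0^\infty\chi_t\,dt$ with $\chi_t=1_{\{f>t\}}-1_{\{f<-t\}}$, and let $m(t)=\mu(|f|>t)$. For $r<t$, the two bounds above give $|\langle\chi_t,D\chi_r\rangle|\le3\delta\,m(r)$. Since $\|D\chi_r\|_\infty\le2$, we also have $|\langle\chi_t,D\chi_r\rangle|\le2m(t)$.

Let $K\ge1$. Use the first estimate for $r<t\le Kr$ and the second for $t>Kr$. As $\int_0^\infty2t\,m(t)\,dt=\|f\|^2$,
$$|\langle f,Df\rangle|\le2\iint_{r<t\le Kr}3\delta\,m(r)\,dr\,dt+2\iint_{t>Kr}2m(t)\,dr\,dt\le\Big(3\delta K+\frac2K\Big)\|f\|^2.$$
Choose $K=\sqrt{2/(3\delta)}$. ∎

### A.4 Completing the proof

The two regions in Lemma A.3 contain at most $s$ vertices in total. Hence
$$|Z_H-Z_G|\le\varepsilon Z_G\le\varepsilon(1+2\varepsilon)\Phi_G(A)\le2\varepsilon\,\Phi_G(A).$$
Together with Lemma A.3, this yields
$$|\Phi_H(A)-\Phi_G(A)|\le4\varepsilon\,\Phi_H(A)+2\varepsilon\,\Phi_G(A)+2\varepsilon\,\Phi_G(A),$$
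which is part 1.

In particular, $D=P_G-P_H$ satisfies the assumption of Lemma A.4 with $\delta=8\varepsilon$. Since $2\sqrt{48}<14$, part 2 follows. ∎

## B Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* (1) For $a\le\lambda$, Theorem 3.1 applies at $a$ because $N_G(a)\le N_G(\lambda)$. For $a>\lambda$, the resolvent identity gives
$$P_G^a-P_H^a=\frac a\lambda\cdot\frac{\lambda+\Delta_G}{a+\Delta_G}\,\big(P_G^\lambda-P_H^\lambda\big)\,\frac{\lambda+\Delta_H}{a+\Delta_H},$$
and the two operator quotients are contractions.

(2) Take $a=\lambda_k(G)$. By the min–max principle, corresponding eigenvalues of $P_G^a$ and $P_H^a$ differ by at most $\omega(a)$. Thus $|1/2-a/(a+\lambda_k(H))|\le\omega(a)$, which is the claim.

(3) We use the Davis–Kahan theorem [7]. It says that if $\Pi,\Pi'$ are spectral projections of self-adjoint matrices $Y,Y'$ for $[\alpha,\infty)$ and $(-\infty,\beta]$, with $\beta<\alpha$, then $\|\Pi'\Pi\|\le\|Y-Y'\|/(\alpha-\beta)$. Apply it to $P_G^a$ and $P_H^a$, with $\alpha=1/2$ and $\beta=a/(a+b)$.

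(4) We have $e^{-t\Delta_\Gamma}=F(P_\Gamma^{1/t})$, where $F(p)=e^{1-1/p}$ on $(0,1]$. Extend $F$ to a smooth compactly supported function, and write $F(p)=\int\hat F(\xi)e^{i\xi p}d\xi$. For self-adjoint matrices, $\|e^{i\xi Y}-e^{i\xi Y'}\|\le|\xi|\,\|Y-Y'\|$. The claim follows with $C=\int|\xi\hat F(\xi)|\,d\xi$. ∎

*Proof of Proposition 3.3.* Write $c_\Gamma=\operatorname{Cap}_\Gamma(A,B)$. Let $v$ be the voltage in $H$, and let $\sigma$ be the restriction of $L_Hv$ to $A$. For $\lambda=1$,
$$\Phi_\Gamma(A)=\min_u\big(E_\Gamma(u)+\|u-1_A\|^2\big),$$
and the minimum may be taken over functions with values in $[0,1]$.

Choose $\mu=\sigma+1/r$ on $A$, $\mu=r$ on $B$, and $\mu=1/r$ elsewhere. As $r\to\infty$, we get $\mu(A)\to c_H$ and
$$\Phi_\Gamma(A)\to\min_{u|_B=0}\Big(E_\Gamma(u)+\sum_{x\in A}\sigma(x)(1-u(x))^2\Big).$$
For $\Gamma=H$, the function $v/2$ solves the Euler equation, so the minimum is $c_H/2$. For $\Gamma=G$, testing with multiples of the voltage in $G$ bounds it by $c_Gc_H/(c_G+c_H)$.

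Since $\Phi_H(A)-\Phi_G(A)\le\eta\mu(A)$, we obtain $c_H-c_G\le2\eta(c_G+c_H)$. Exchange $G$ and $H$ to finish. ∎

## C Proof of Theorem 4.1

In this appendix, constants depend only on $d$ and on the bounds for the density.

### C.1 Estimates for the sampled graph

Let $2^{-J}$ be the largest power of $2$ not exceeding $h/(2\sqrt d)$. Call the dyadic cubes of side $2^{-J}$ *cells*. Points in the same cell, or in cells that share a face, are joined in $G_n$.

By the Chernoff bound and the Borel–Cantelli lemma, almost surely every cell contains between $cnh^d$ and $Cnh^d$ points for all large $n$. We work on this event. Then $G_n$ is connected and every weighted degree is at most $C/(nh^2)$. Each dyadic cube of side $2^{-j}$, $j\le J$, has mass comparable to $2^{-jd}$.

Write $E=E_{G_n}$. Let $f_j$ be the function obtained by averaging $f$ over the sample points in each dyadic cube of side $2^{-j}$.

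**Lemma C.1.** *For $0\le j\le J$, we have $\|f-f_j\|^2\le C4^{-j}E(f)$.*

*Proof.* Let $f_U$ be the mean of $f$ on a cell $U$. Since each cell is a clique,
$$\|f-f_J\|^2=\sum_U\frac1{n\,|U\cap X_n|}\sum_{\{x,y\}\subset U\cap X_n}(f(x)-f(y))^2\le Ch^2E(f).$$
If $U$ and $U'$ share a face, Jensen's inequality bounds $(f_U-f_{U'})^2$ by $Ch^{2-d}$ times the energy of the edges between them.

The cells in a cube of side $2^{-j}$ form a grid of side $m=2^{J-j}$, whose spectral gap is at least $c/m^2$. So, for some constant $b$ depending on the cube,
$$\sum_U\mu(U)(f_U-b)^2\le Ch^dm^2\sum_{U\sim U'}(f_U-f_{U'})^2.$$
Summing over the cubes gives $\|f_J-f_j\|^2\le Cm^2h^2E(f)\le C4^{-j}E(f)$. ∎

**Lemma C.2.** *We have $N_{G_n}(\lambda)\le1+C\lambda nh^2$. For each fixed $k\ge1$, the eigenvalue $\lambda_k(G_n)$ stays bounded away from $0$ and $\infty$.*

*Proof.* The projection $f\mapsto f_j$ has rank $2^{jd}$. By Lemma C.1 and the min–max principle, $\lambda_k\ge c4^j$ whenever $k\ge2^{jd}$ and $j\le J$. Thus $\lambda_k\ge c\min(k^{2/d},h^{-2})$, and
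$$\sum_{k\ge1}\frac1{\lambda_k}\le Ch^{2-d}\log(1/h)+Cnh^2\le Cnh^2.$$
The last step uses $nh^d\ge\log n\ge\log(1/h)$. This proves the bound on $N_{G_n}$.

For the upper bound on $\lambda_k$, fix $k+1$ Lipschitz functions with disjoint supports, each equal to $1$ on some dyadic cube. Their restrictions to $X_n$ are orthogonal, with bounded energies and with norms bounded below. Apply the min–max principle to their span. ∎

### C.2 Large regions

Suppose that $\liminf s_n/(nh^2)>0$. Then $s_n\to\infty$. By Lemma C.2, there is a fixed $\lambda>0$ with $2N_{G_n}(\lambda)\le s_n/2$ for large $n$.

Replace $\varepsilon_n$ by $\max(\varepsilon_n,2^{-s_n/2})$, which still tends to zero. The assumptions of Theorem 3.1 now hold. Since $\lambda_k(G_n)$ is bounded, Corollary 3.2 gives part 1.

### C.3 Small regions

Suppose that $s_n/(nh^2)\to0$. Let $v$ be the voltage between regions $A,B$ with $|A|+|B|\le s_n$. Its energy $\kappa=E(v)$ satisfies
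$$\kappa\le E(1_A)\le\frac{Cs_n}{nh^2}\to0.$$
We show that $\operatorname{Var}_\mu v=o(\kappa)$, uniformly in $A$ and $B$.

Let $a$ be a median of $v$, and put $u=\min((v-a)_+,t)$ for $t>0$. Since $u$ is a non-decreasing $1$-Lipschitz function of $v$, and $0\le u\le t$,
$$E(u)\le u^\top L_{G_n}v\le t\kappa.$$
The function $u$ vanishes on at least half of the mass. Lemma C.1 with $j=0$ therefore gives $\|u\|^2\le2\operatorname{Var}_\mu u\le Ct\kappa$.

The same argument applies to $1-v$. Hence $\mu(|v-a|\ge t)\le C\kappa/t$. Integrating $\min(1,C\kappa/t)$ over $0<t<1$, we get
$$\|v-a\|_{\ell^1(\mu)}\le C\kappa\log(e/\kappa).$$
Consequently, for any $j\le J$,
$$\operatorname{Var}_\mu v\le\|v-v_j\|^2+\|v_j-a\|^2\le C4^{-j}\kappa+C2^{jd}\kappa^2\log^2(e/\kappa).$$
Let $\eta_n$ be the largest value of $\operatorname{Var}_\mu v/E(v)$ over all these voltages. Letting first $n\to\infty$ and then $j\to\infty$ shows that $\eta_n\to0$.

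Put $T_n=\eta_n^{-1/2}$, and form $H_n$ by adding the weight $T_n/n^2$ to every pair of vertices. Then $E_{H_n}=E+T_n\operatorname{Var}_\mu$. Testing with $v$ gives
$$\operatorname{Cap}_{G_n}(A,B)\le\operatorname{Cap}_{H_n}(A,B)\le(1+\sqrt{\eta_n})\operatorname{Cap}_{G_n}(A,B).$$
On the other hand, $\lambda_k(H_n)=\lambda_k(G_n)+T_n$ for $k\ge1$, and $T_n\to\infty$. This proves part 2. ∎

## D Proof of Theorem 5.1

Let $\gamma$ be a spectral gap for both kernels. Fix $f\in L^2(\mu)$ and a small $\eta>0$. Choose a finite partition of $M$ such that averaging over it, or over any refinement, changes each of the following by at most $\eta$:

- $f$ in $L^2(\mu)$;
- $k$ and $k'$ in $L^2(\mu\otimes\mu)$;
- $D_k$ and $D_{k'}$ in $L^\infty(\mu)$.

For large $m$, divide each piece of mass $p$ into $\lceil pm\rceil$ cells of equal mass. There are $m+O(1)$ cells, each of mass $(1+o(1))/m$. A bar denotes averaging over the cells.

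Let $G$ be the graph on the cells with masses $\mu(U)$ and weights $\int_U\int_{U'}k$. Define $H$ from $k'$ in the same way. Then $\Delta_G$ is the restriction of $\Delta_{\bar k}$ to step functions. Averaging commutes with $\Delta_{\bar k}$, so it does not increase the corresponding energy. Hence $\operatorname{Cap}_G=\operatorname{Cap}_{\bar k}$ on unions of cells.

We have $\|\Delta_{\bar k}-\Delta_k\|\le2\eta$, and both operators annihilate constants. Their energies therefore agree up to a factor $1\pm2\eta/\gamma$, and so do their capacities. The same holds for $k'$. Thus $G$ and $H$ are connected, and their capacities agree up to a relative error $\varepsilon'=\varepsilon+O(\eta/\gamma)$ on unions of cells of total mass at most $3\theta$. For small $\eta$ we may take $\varepsilon\le\varepsilon'\le1/2$.

Next we estimate the effective dimension. The operator $\Delta_G$ is multiplication by $D_{\bar k}$ minus an operator of Hilbert–Schmidt norm at most $1$. The latter has trace norm $O(\sqrt m)$. By the resolvent identity,
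$$N_G(\lambda)=\sum_U\frac{\lambda}{\lambda+D_{\bar k}(U)}+O(\sqrt m/\lambda)\le m\,\big(\theta+\eta/\lambda+o(1)\big).$$
For small $\eta$ and large $m$, any $\lceil2N_G(\lambda)+\log_2(1/\varepsilon)\rceil$ cells thus have total mass at most $3\theta$.

Theorem 3.1 now gives $\|(P_G-P_H)\bar f\|\le14\sqrt{\varepsilon'}\,\|f\|$. Replacing $\bar k$ by $k$, or $\bar k'$ by $k'$, changes the normalized resolvent by at most $2\eta/\lambda$. Let $\eta\to0$. ∎

## E Proof of Theorem 6.2

For a pair of vertices, $|\nabla f|$ denotes the absolute difference of the two values of $f$.

### E.1 The upper bound

Fix $f$ and $t=2^j$, $j\in\mathbb Z$. List the values of $f$ in increasing order, and shrink to zero every gap between consecutive values that is shorter than $t/(2n)$. The resulting function $g$ satisfies
$$|\nabla f|-t/2\le|\nabla g|\le|\nabla f|,\qquad |\nabla g|=0\ \text{ if }\ |\nabla f|<t/(2n).$$

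Choose $\xi$ uniformly in $[0,4t)$, and set
$$u=\operatorname{dist}(g+\xi,\,4t\mathbb Z),\qquad A=\{u\ge9t/8\},\qquad B=\{u\le7t/8\}.$$
Consider a pair with $t\le|\nabla f|<2t$, so that $t/2\le|\nabla g|\le2t$. With probability $1/16$, the smaller of its two values of $g+\xi$ lies in $[5t/8,7t/8]$ modulo $4t$. In that case one vertex is in $B$ and the other is in $A$.

The total weight of the edges of $H$ between $A$ and $B$ is at most
$$\operatorname{Cap}_H(A,B)\le\kappa\operatorname{Cap}_G(A,B)\le16\kappa\,t^{-2}E_G(u).$$
Since $|\nabla u|\le\min(|\nabla g|,2t)$, averaging over $\xi$ gives
$$t^2\sum_{t\le|\nabla f|<2t}W^H_{xy}\le256\,\kappa\sum_{|\nabla f|\ge t/(2n)}W^G_{xy}\min(|\nabla f|,2t)^2.$$
Now sum over $j$. The left side is at least $E_H(f)/4$. On the right, each pair contributes at most $C\kappa(\log n)W^G_{xy}|\nabla f|^2$. This proves part 1.

### E.2 Two trees

Put $\delta=\varepsilon/10$ and $\eta=\delta^4/2$. Start from the path $0,1,\dots,2^m$ with unit weights. For each dyadic interval $I=[a_I,b_I]\subset[0,2^m]$ of length $|I|\ge1$, add a leaf $x_I$ by an edge of weight $\eta/|I|$. Attach it to $a_I$ in $G$ and to $b_I$ in $H$. Both trees have $3\cdot2^m$ vertices.

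Let $f(i)=i$ on the path and $f(x_I)=a_I$. Then
$$E_G(f)=2^m,\qquad E_H(f)=2^m\big(1+\eta(m+1)\big).$$

It remains to compare the capacities. Let $v$ be the voltage between $A$ and $B$ in $G$. Call $I$ *steep* if $|v(b_I)-v(a_I)|>\delta$. By Cauchy–Schwarz, the path edges in a steep interval carry energy at least $\delta^2/|I|$. The minimal steep intervals share no edges, and every steep interval contains one of them. Lengths double along a chain of dyadic ancestors, so
$$\sum_{I\text{ steep}}\frac{\eta}{|I|}\le\frac{2\eta}{\delta^2}\,E_G(v)=\delta^2E_G(v).\tag{E.1}$$

Define a test function $u$ for $H$ as follows. On the path, let $u$ be $(v-\delta)/(1-2\delta)$ truncated to $[0,1]$. On leaves in $A\cup B$, let $u=v$. On the other leaves, let $u(x_I)=u(b_I)$. Then $u=1$ on $A$ and $u=0$ on $B$.

On path edges we have $(1-2\delta)|\nabla u|\le|\nabla v|$. For a leaf in $A\cup B$,
$$(1-2\delta)\,|u(b_I)-u(x_I)|\le\big(|v(b_I)-v(x_I)|-\delta\big)_+\le|v(a_I)-v(x_I)|+1_{\{I\text{ steep}\}}.$$
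The other leaves contribute no energy. Minkowski's inequality and (E.1) give
$$(1-2\delta)\sqrt{E_H(u)}\le(1+\delta)\sqrt{E_G(v)}.$$
Hence $\operatorname{Cap}_H(A,B)\le(1+\varepsilon)\operatorname{Cap}_G(A,B)$. Exchanging left and right endpoints gives the same inequality with $G$ and $H$ interchanged. So $H$ is $(\varepsilon,n)$-close to $G$, which proves part 2. ∎
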